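\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}{Example}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\p{\mathbb P}
\def\d{\mathrm d}\def\La{\Lambda}\def\veps{\varepsilon}
\def\C{\mathcal C}\def\K{\mathcal K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{Exact decay rates of non-homogeneous linear regime-switching diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear regime-switching diffusion processes with finitely many states whose coefficients, after a change of time scale, converge at an algebraic rate. We prove that all almost sure Lyapunov exponents, and the moment exponents of all positive orders, exist on that scale and equal those of a homogeneous limit system. This gives the exact order of exponential or algebraic decay. The dimension is arbitrary, and no Lyapunov function, irreducibility of the coefficient matrices or non-degeneracy of the noise is assumed. The almost sure statement is a random counterpart of Perron's theorem, and we also prove it for products of independent random matrices with bounded moments. Unlike Perron's theorem it needs a rate: on the exponential scale every power of $1/t$ is sufficient, and no power of $1/\log t$ is sufficient for all systems.
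\end{abstract}

\section{Introduction}

A system in a random environment may decay exponentially in some states of the environment and only algebraically in others. Li and Shao \cite{LS} asked at what rate it decays when the environment switches. Assuming a common Lyapunov function, they obtained upper bounds, and showed that one exponentially stable state makes the system exponentially stable for all jumping rates. Further sufficient conditions are given in \cite{LY}. Such criteria bound the rate from one side. Without a common Lyapunov function, even switching between stable matrices can produce exponential growth \cite{BBMZ,LMR}. Here we determine the rate itself for linear systems.

Let $(\La_t)$ be an irreducible Markov chain on a finite set, with $Q$-matrix $(q_{ij})$ and invariant law $\pi$. Let $W^l$ be finitely many independent Brownian motions, independent of $(\La_t)$. Consider
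\begin{equation}\label{sde}
\d X_t=A_{\La_t}(t)X_t\,\d t+\sum_l B^l_{\La_t}(t)X_t\,\d W^l_t,\qquad X_t\in\R^d,
\end{equation}
with deterministic measurable coefficients, and write $X_t=\Phi_tX_0$.

The time scale is described by a positive non-increasing $C^1$ function $\psi$ with $\tau(t):=\int_0^t\psi(s)\,\d s\to\infty$. For some $a,C>0$ we suppose that
\[
\text{(I)}\quad \psi\equiv1,\qquad\text{or}\qquad \text{(II)}\quad \psi(t)\le C(1+\tau(t))^{-a},
\]
and that there are matrices $A_i,B_i^l$ such that
\begin{equation}\label{H}
\Big\|\frac{A_i(t)}{\psi(t)}-A_i\Big\|+\sum_l\Big\|\frac{B^l_i(t)}{\sqrt{\psi(t)}}-B^l_i\Big\|\le C(1+\tau(t))^{-a}.\tag{H}
\end{equation}
Case (I) is the exponential scale. Case (II) includes the polynomial scale $\psi(t)=1/(1+t)$, as well as stretched exponential and logarithmic scales.

In case (I) the \emph{limit system} is \eqref{sde} with the constant coefficients $A_i,B^l_i$. In case (II) it is the system with one state
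\[
\d Y_t=\bar AY_t\,\d t+\sum_{i,l}\sqrt{\pi_i}\,B_i^lY_t\,\d W^{i,l}_t,\qquad \bar A=\sum_i\pi_iA_i,
\]
where the $W^{i,l}$ are independent Brownian motions. Let $\Psi_t$ be the fundamental matrix of the limit system, and let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values. By subadditivity the following limits exist and are non-random:
\[
\lambda_r=\lim_{t\to\infty}\frac1t\log\sigma_r(\Psi_t)\quad\text{(a.s. and in $L^1$)},\qquad
\chi(p)=\lim_{t\to\infty}\frac1t\log\max_i\E_i\|\Psi_t\|^p .
\]
Under \eqref{H} we prove, for $1\le r\le d$ and $p>0$, that
\begin{equation}\label{main}
\lim_{t\to\infty}\frac{\log\sigma_r(\Phi_t)}{\tau(t)}=\lambda_r\quad\text{a.s.},\qquad
\lim_{t\to\infty}\frac{\log\E\|\Phi_t\|^p}{\tau(t)}=\chi(p).
\end{equation}
Two examples show the scope of the problem and its difficulty.

\begin{exam}\label{ex1}
Let $A_i(t)=(1+t)^{-b_i}C_i$ and $B_i^l(t)=(1+t)^{-b_i/2}C_i^l$, where the matrices are arbitrary and $\min_ib_i\in[0,1]$. The two motivating examples of \cite{LS} are scalar cases. What is the decay rate, and can the slower states change it?
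\end{exam}

\begin{exam}\label{ex2}
Take two states with $q_{21}=2q_{12}$, no Brownian term, and
\[
A_1(t)=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
A_2(t)=\begin{pmatrix}-1&-\delta(t)\\ \delta(t)&1\end{pmatrix}.
\]
For $\delta\equiv0$ the exponents are $\pm1/3$. For small constant $\delta>0$, a stay of length about $\log(1/\delta)$ in state 2 turns the growing axis into the decaying one. If $\delta(t)\to0$ slowly, such stays keep occurring. Is the growth rate still $1/3$?
\end{exam}

For ordinary differential equations, Perron's theorem \cite{Pe} says that a perturbation tending to zero does not change the exponents of a constant matrix. Its proof uses uniform gaps between the growth rates, and these are absent under random switching. We shall see that the answer in Example \ref{ex2} is yes whenever $\delta(t)=O(t^{-a})$ for some $a>0$. For each $\nu>0$, however, the answer is no for suitable jumping rates and a suitable $\delta(t)=O((\log t)^{-\nu})$.

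The difficult part of \eqref{main} is the almost sure lower bound, when the limit system has an invariant subspace $E$ with a smaller top exponent. For i.i.d. matrix products, continuity of the top exponent in the absence of such a subspace goes back to Furstenberg and Kifer \cite{FK} and Hennion \cite{He}. The general case for compactly supported laws is due to Bocker and Viana \cite{BV} for $d=2$ and to Avila, Eskin and Viana \cite{AEV} for all $d$; see \cite{Ba,LV} for recent quantitative work. These results compare one stationary product with another. For non-stationary products, Goldsheid \cite{Go} proved exponential growth under a non-degeneracy condition, and Gorodetski and Kleptsyn \cite{GK} proved a law of large numbers. The latter requires that no projective measure and no finite union of proper subspaces has a deterministic image, so it excludes a reducible limit.

In our setting the chance that a trajectory is pushed towards $E$ near time $t$ is bounded only by a small power of $1/t$. A time-dependent perturbation can then hold it there arbitrarily long. The key fact, Lemma \ref{count}, is that only few moments can give rise to such a long capture. If there were many, the captured vectors would span a subspace which the same perturbation expels from the neighbourhood of $E$.

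The induction on scales built on this fact follows the general pattern of multiscale analysis \cite{FrS}. Lemma \ref{prob} is a quantitative relative of dimension arguments for branching programs \cite{AGKS,BHPP}. The moment formula adapts the cone method of Feng and Shmerkin \cite{FS} and a trace form of the Berger--Wang formula \cite{BW}. The counterexample uses the exchange of directions familiar from \cite{Bo,BV}.

Section 2 contains the estimate for random matrices. In Section 3 we prove \eqref{main} (Theorems \ref{as} and \ref{mom}) and a discrete analogue, and then return to the examples.

\section{Products of independent random matrices}

Let $(g_n,h_n)$, $n\ge1$, be independent pairs of invertible $d\times d$ random matrices. We assume that for some $a>0$ and every $q\ge1$,
\begin{equation}\label{moments}
\sup_n\E\Big[\|g_n\|^q+\|g_n^{-1}\|^q+\|h_n\|^q+\|h_n^{-1}\|^q+n^{aq}\|g_n-h_n\|^q\Big]<\infty .
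\end{equation}
Let $E\ne\R^d$ be a subspace with $h_nE=E$ for all $n$. Write $b_n=h_n|_E$, and let $c_n$ be the map induced by $h_n$ on $\R^d/E\cong E^\perp$.

\begin{prop}\label{key}
Let $0<\veps\le4^{-d-3}\gamma$. Suppose that for all large $n$ and all unit vectors $u\in E^\perp$,
\begin{equation}\label{drift}
\E\log\|h_n\|\le\veps,\qquad \E\log|c_nu|\ge-\veps,\qquad \E\log\|b_n\|\le-3\gamma ,
\end{equation}
the last condition being void if $E=\{0\}$. Then
\[
\limsup_{n\to\infty}\frac1n\Big|\log\|g_n\cdots g_1\|\Big|\le11\veps\quad\text{a.s.}
\]
\end{prop}

The proof occupies this section. We may assume $a\le1$. We write it for $E\ne\{0\}$. If $E=\{0\}$, the quantity $\alpha$ below vanishes, and only Lemma \ref{elem}(iii) and the final step are needed.

The variables $\xi=\log(\|b_n\|/|c_nu|)$ have mean at most $-2\gamma$ for large $n$, and $\E e^{|\xi|}$ is bounded. By Taylor's formula there are $\theta,\rho_0\in(0,1)$ with $\E e^{\theta\xi}\le\rho_0$. Put $\rho=(1+\rho_0)/2$, $\beta=a\theta/7$ and $n_0=\lceil(2d+6)/\beta\rceil$. For a large integer $N$ put
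\[
D=\lceil\log N\rceil,\qquad \eta=N^{-a/3},\qquad K=\lceil N^{\beta/(2d+6)}\rceil,\qquad k=\lceil N^{\beta/(4dn_0)}\rceil .
\]
All statements below are for $N$ large. The constants $C,c>0$ do not depend on $N$.

We first reduce to matrices which take finitely many values. Write $v=(z,y)\in E\oplus E^\perp$ and $\Theta(z,y)=(N^{-a/2}z,y)$. For $N<n\le2N$, the matrix $\Theta g_n\Theta^{-1}-b_n\oplus c_n$ is $O(N^{-a/2})$ in every $L^q$. Generate each of these pairs $(g_n,h_n)$ by drawing a list of $k$ independent copies and then choosing one entry uniformly. This does not change their joint law.

\emph{Until the final step of the proof we condition on the lists, write $g_n$ for $\Theta g_n\Theta^{-1}$, and shift the indices to $1,\dots,N$.} With probability $1-O(1/N)$, every entry of every list satisfies
\begin{equation}\label{F1}
\|g_n-b_n\oplus c_n\|\le\eta,\qquad \|b_n^{\pm1}\|,\ \|c_n^{\pm1}\|\le\eta^{-1/4},
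\end{equation}
and the averages over the lists satisfy, for all $n$ and all unit vectors $u$,
\begin{equation}\label{F2}
\begin{gathered}
\E\log\|b_n\oplus c_n\|\le2\veps,\qquad \E\log|c_nu|\ge-2\veps,\\
\E\log\|b_n\|\le-2\gamma,\qquad \E\big(\|b_n\|/|c_nu|\big)^\theta\le\rho .
\end{gathered}
\end{equation}
Indeed, \eqref{F1} follows from Markov's inequality. By the Marcinkiewicz--Zygmund inequality, an average over a list deviates from its mean by a fixed amount with probability $O(k^{-q/2})$, for every $q$. The functions of $u$ above have Lipschitz constant at most $(\|h_n\|\|h_n^{-1}\|)^2$. So it suffices to apply the deviation bound to this constant and to the points of a fixed finite net. We fix lists satisfying \eqref{F1} and \eqref{F2}. In particular $\|g_n^{\pm1}\|\le e^D$.

Put $G_{s,t}=g_t\cdots g_{s+1}$. A \emph{possible value} of $G_{s,t}$ is any product obtained by choosing entries of the lists. Define the cones
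\[
\C=\{v\ne0:|z|\le|y|\},\qquad \C'=\{v\neq0:|z|\le2|y|\},
\]
and let
\[
\alpha(L)=\sup\big\{\p(G_{s,t}v\notin\C):\ v\in\C',\ D^4\le t-s\le L\big\}.
\]
Our aim is to show that $\alpha(N)\le N^{-\beta/2}$.

Call $(s,t]$ \emph{regular} if
\[
\|G_{s,t}\|\le e^{3\veps(t-s)}\quad\text{and}\quad 2\prod_{s<n\le t}(\|b_n\|+2\eta)\le e^{-\gamma(t-s)}.
\]
By Hoeffding's inequality, all intervals of length at least $D^4$ are regular except on an event of probability $e^{-cD^2}$. Outside $\C$ we have $|v|\le2|z|$, so one step multiplies $|z|$ by at most $\|b_n\|+2\eta$. Hence, on a regular interval,
\begin{equation}\label{slow}
G_{s,n}v\notin\C\ \text{ for all } n\in[s,t]\quad\Longrightarrow\quad |G_{s,t}v|\le e^{-\gamma(t-s)}|v| .
\end{equation}

\begin{lem}\label{elem}
Let $L\ge2D^6$ be an even integer.
\begin{itemize}
\item[(i)] $\alpha(2D^6)\le N^{-\beta}$.
\item[(ii)] $\alpha(KL)\le K\alpha(L)$.
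\item[(iii)] If $v\in\C'$ and $D^6\le t-s\le L$, then
\[
\p\big(|G_{s,t}v|<e^{-4\veps(t-s)}|v|\big)\le CD\alpha(L)+e^{-cD^2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Take $s=0$ for notation. Write $G_{0,n}v=v_n=(z_n,y_n)$ and $\hat y_n=y_n/|y_n|$, with a fixed unit vector in its place if $y_n=0$.

(i) Put $r_n=|z_n|/|y_n|$, and let $\zeta$ be the first $n$ with $r_n>\eta^{-1/2}$. For $n<\zeta$, \eqref{F1} gives
\[
r_{n+1}\le(1+o(1))\frac{\|b_{n+1}\|}{|c_{n+1}\hat y_n|}\,r_n+2\eta^{3/4}.
\]
By \eqref{F2}, $\E[r_n^\theta;\zeta\ge n]\le2e^{-cn}+C\eta^{3\theta/4}$. In particular $\p(\zeta=n)\le C\eta^{\theta/2}$. For $D^4\le n\le2D^6$ we get
\[
\p(v_n\notin\C)\le2e^{-cD^4}+CD^6\eta^{\theta/2}\le N^{-\beta}.
\]

(ii) Split an interval of length in $(L,KL]$ into at most $K$ blocks with lengths in $[L/2,L]$. Consider the first block which ends outside $\C$.

(iii) Use the norm $\max(|z|,|y|)$. If $v_{n-1}\in\C$, its logarithm increases at step $n$ by at least $\log|c_n\hat y_{n-1}|-o(1)$. Otherwise it increases by at least $\log|c_n\hat y_{n-1}|-3D$. By Azuma's inequality, $\sum_{n\le t}\log|c_n\hat y_{n-1}|\ge-3\veps t$ except with probability $e^{-cD^2}$. The first $D^4$ steps cost at most $3D^5=o(t)$. The number of later times spent outside $\C$ has mean at most $t\alpha(L)$. It therefore exceeds $\veps t/(6D)$ with probability at most $CD\alpha(L)$.
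\end{proof}

We have to replace the factor $K$ in (ii) by a much smaller one. The first tool says that an effect produced by one choice of the factors is produced, in weaker form, with a probability that does not depend on the number of factors.

\begin{lem}\label{prob}
Let $V$ be a nonzero subspace, $F$ a matrix with $\|F\|=1$, and $0<\delta\le\min\{e^{-D(t-s)},1/4\}$. If $\|FH|_V\|\ge\delta$ for some possible value $H$ of $G_{s,t}$, then
\[
\p\big(\|FG_{s,t}|_V\|\ge\delta^{4^d}\big)\ge k^{-d}.
\]
\end{lem}

\begin{proof}
We argue by induction on the codimension $j$ of $V$, with probability $k^{-j}$ and exponent $e_j=4^{j+1}-3$. The case $t=s$ is trivial. All possible products over subintervals, and their inverses, have norm at most $1/\delta$. This settles the case $j=0$.

Let $j\ge1$ and $V_n=G_{s,n}V$. For subspaces of equal dimension we use the metric $\max\{\dist(x,V''):x\in V',|x|=1\}$. Call $n+1$ a \emph{branching time} if the set of subspaces $gV_n$, with $g$ a possible value of $g_{n+1}$, has diameter at least $2\delta^7$. This property is known at time $n$.

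Suppose that $(s,n]$ contains no branching time. Factor $H=H''H'$ at time $n$, and take a unit vector $x\in V$ with $|FHx|\ge\delta$. Projecting on the subspaces $V_{s+1},\dots,V_n$ in turn, we find
\[
\dist(H'x,V_n)\le(n-s)e^{D(n-s)}\,2\delta^7\le\delta^4 .
\]
The projection $x'$ of $H'x$ on $V_n$ satisfies $|x'|\le1/\delta$ and $|FH''x'|\ge\delta-\delta^3$. Hence
\begin{equation}\label{nobranch}
\|FH''|_{V_n}\|\ge\delta^3 .
\end{equation}
If there is no branching time at all, the choice $n=t$ gives $\|FG_{s,t}|_V\|\ge\delta^4$.

Otherwise, condition on a history up to time $n$ for which $n+1$ is the first branching time. Write $H''=H'''g$, where $g$ is the factor at time $n+1$. There are a possible value $g'$ of $g_{n+1}$ and a unit vector $w\in g'V_n$ with $\dist(w,gV_n)\ge\delta^7$. Put $V^+=gV_n+\R w$. By \eqref{nobranch}, $\|FH'''|_{V^+}\|\ge\delta^4$. By induction,
\[
\|FG_{n+1,t}|_{V^+}\|\ge\delta^{4e_{j-1}}
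\]
with probability at least $k^{1-j}$.

A unit vector of $V^+$ is the sum of a vector of $gV_n$ and a vector of $g'V_n$, of total length at most $3\delta^{-7}$. So on the last event, $FG_{n+1,t}$ has norm at least $\delta^{4e_{j-1}+8}$ on one of these two subspaces. Since $g_{n+1}$ is independent of $G_{n+1,t}$, that subspace equals $V_{n+1}$ with conditional probability at least $1/k$. Then $\|FG_{s,t}|_V\|\ge\delta^{4e_{j-1}+9}=\delta^{e_j}$.
\end{proof}

For the next three lemmas, fix an even $L\ge2D^6$ with $\alpha(L)\le N^{-\beta/2}$. Fix also times $t_0<\dots<t_m$, with $m\le K$ and gaps in $[L/2,L]$. By Lemma \ref{elem} and the choice of $K$,
\begin{equation}\label{fast}
\p\big(|G_{s,t}v|<e^{-4\veps(t-s)}|v|\big)\le K^{-d-1}\qquad(v\in\C',\ D^6\le t-s\le KL).
\end{equation}
For each $1\le j\le m$ fix a unit vector $u_j$ which is \emph{reachable}, meaning that $u_j\in H_j\C$ for some possible value $H_j$ of $G_{t_{j-1},t_j}$.

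Put $\Gamma=7d+5$. For $i+T\le m$, say that a subspace $V$ is \emph{$T$-exposed at $i$} if there are an index $j\in[i,i+T)$ and a unit vector $v\in\C'$ such that
\begin{equation}\label{exposed}
\max_H\|FH|_V\|\ge e^{-\Gamma DTL}|Fv|\quad\text{for every matrix }F,
\end{equation}
where $H$ runs over the possible values of $G_{t_i,t_j}$.

\begin{lem}\label{volume}
Let $i+T\le m$. Suppose that for $d+1$ indices $j\in(i,i+T]$ there is a possible value $H$ of $G_{t_i,t_j}$ with $\dist(u_j,HV)\le e^{-\Gamma DTL}$. Then $V$ is $T$-exposed at $i$.
\end{lem}

\begin{proof}
Put $\omega=e^{DTL}$ and $\delta=\omega^{-\Gamma}$, and let $U$ be the closed unit ball. With $H$ running over the possible values of $G_{t_i,t_j}$, set
\[
\K_j^0=\operatorname{conv}\bigcup_HH(V\cap U),\qquad \K_j=\operatorname{conv}\bigcup_HH(V\cap U+\delta U).
\]
Then $H_j\K_{j-1}\subset\K_j\subset\K_j^0+\delta\omega U$.

Suppose that $V$ is not $T$-exposed at $i$. For $j<i+T$, the body $\K_j$ then contains no $v\in\C$ with $|v|\ge10\delta\omega$. Otherwise $\K_j^0$ would contain a vector within $|v|/10$ of $v$. That vector lies in $\C'$ and has length at least $\delta$, so its normalization satisfies \eqref{exposed}.

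For each of the $d+1$ indices in the statement, $u_j/\omega\in\K_j$. Thus $H_j^{-1}\K_j$ contains $\K_{j-1}$ and the vectors $\pm v$, where
\[
v=H_j^{-1}u_j/\omega\in\C,\qquad |v|\ge\omega^{-2}.
\]
Let $P$ be the $(d-1)$-dimensional volume of the projection of $\K_{j-1}$ on $v^\perp$. Among parallel chords of a symmetric convex body the central one is longest, so $\vol\K_{j-1}\le20\delta\omega P$. Steiner symmetrization along $v$ and comparison with a double cone give $\vol(H_j^{-1}\K_j)\ge2|v|P/d$. Therefore
\[
\vol\K_j\ge\omega^{\Gamma-4}|\det H_j|\vol\K_{j-1}.
\]
For the other indices this holds without the factor $\omega^{\Gamma-4}$. Moreover $\prod_j|\det H_j|\ge\omega^{-d}$, $\K_i\supset\delta U$ and $\K_{i+T}\subset\omega^2U$. Comparing exponents,
\[
(d+1)(\Gamma-4)-d-d\Gamma\le2d,
\]
that is, $\Gamma\le7d+4$. This is a contradiction.
\end{proof}

\begin{lem}\label{escape}
Let $V$ be $T$-exposed at $i$, and suppose that $i':=i+(D^2+1)T\le m$. With probability at least $k^{-d}/2$, the subspace $G_{t_i,t}V$ meets $\C$ for some $t\in[t_i,t_{i'}]$.
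\end{lem}

\begin{proof}
Take $j$ and $v$ from \eqref{exposed}. Let $F$ be the product over $(t_j,t_{j+D^2T}]$, and let $n$ be the length of this interval. Note that $DTL\le2n/D$. By \eqref{fast}, with probability at least $1/2$ the interval is regular and $|Fv|\ge e^{-4\veps n}$. Condition on factors in this interval for which this happens. Then $e^{-4\veps n}\le\|F\|\le e^{3\veps n}$, and \eqref{exposed} gives
\[
\max_H\|FH|_V\|\ge e^{-8\veps n}\|F\| .
\]
Apply Lemma \ref{prob} on $(t_i,t_j]$ with $\delta=e^{-8\veps n}$. With conditional probability at least $k^{-d}$,
\[
\|FG_{t_i,t_j}|_V\|\ge e^{-(8\cdot4^d+4)\veps n}\ge e^{-\gamma n/2}.
\]
If the images of $V$ never met $\C$, then \eqref{slow} would bound the left side by $e^{DTL-\gamma n}$, which is smaller.
\end{proof}

We can now count the blocks in which a long capture can begin.

\begin{lem}\label{count}
Let $\mathcal A_j$ be the event that $G_{t_j,t}u_j\notin\C$ for all $t\in[t_j,t_{m-1}]$. Then
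\[
\sum_{j=1}^{m-1}\p(\mathcal A_j)\le Ck^dD^{11},
\]
uniformly in the choice of the reachable vectors $u_j$.
\end{lem}

\begin{proof}
A \emph{window} is a set of indices $I=(i_0,i_0+M]$ with $i_0+M+D^4M\le m-1$. A dyadic decomposition in $m-1-j$ covers all but $CD^4$ indices by $CD^5$ windows. Fix a window $I$, put $R=k^dD^6$, and let $Z$ be the number of $j\in I$ for which $\mathcal A_j$ occurs. It suffices to show that $\E Z\le CR$.

Put $\delta=e^{-2\Gamma DML}$ and $t^*=t_{i_0+4D^2M}$. For $J\subset I$ with $1\le|J|\le d$, define the adapted subspaces
\[
V^J_t=\operatorname{span}\{G_{t_j,t}u_j:j\in J\},\qquad t\ge t_{\max J}.
\]
Let $\mathcal B_J$ be the event that $\dist(u_j,V^J_{t_j})\le\delta$ for at least $R$ indices $j\in I$ with $j>\max J$. Let $\mathcal D_J$ be the event that
\[
|G_{t,t_{m-1}}x|\le e^{-\gamma(t_{m-1}-t)/2}|x|\quad\text{for all }t\in[t_{\max J},t^*]\text{ and }x\in V^J_t .
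\]

\emph{Step 1. If $Z\ge d(R+1)$ and all intervals of length at least $D^4$ are regular, then $\mathcal B_J\cap\mathcal D_J$ occurs for some $J$.}

Run in increasing order through the $j\in I$ for which $\mathcal A_j$ occurs. Keep $j$ if $u_j$ is at distance more than $\delta$ from the span of the images, at time $t_j$, of the vectors already kept. The first index is kept, and at most $d$ are kept in all. So some kept index is followed by $R$ consecutive discarded ones. Let $J$ consist of this index and those kept before it. Then $\mathcal B_J$ occurs.

At time $t_{i_0+M}$, the images of the $u_j$, $j\in J$, have length at most $e^{DML}$. Each is at distance at least $\delta e^{-DML}$ from the span of the earlier ones. By Cramer's rule, a unit vector in their span has coefficients bounded by $e^{CDML}$. Transport between this time and $t\in[t_{\max J},t^*]$ changes lengths by a factor at most $e^{4D^3ML}$. Hence a unit vector $x\in V_t^J$ is a combination of the $G_{t_j,t}u_j$ with coefficients at most $e^{5D^3ML}$. By \eqref{slow},
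\[
|G_{t,t_{m-1}}x|\le d\,e^{5D^3ML-\gamma(t_{m-1}-t)}.
\]
Since $t_{m-1}-t\ge D^4ML/3$, the event $\mathcal D_J$ occurs.

\emph{Step 2. For each fixed $J$, $\p(\mathcal B_J\cap\mathcal D_J)\le K^{-d-1}+e^{-cD^2}$.}

Let $\zeta$ be the first $t\ge t_{\max J}$ at which $V_t^J$ meets $\C$. Applying \eqref{fast} at this stopping time to a vector of $V^J_\zeta\cap\C$, we get
\[
\p(\mathcal D_J,\ \zeta\le t^*)\le K^{-d-1}.
\]

It remains to bound $\p(\mathcal B_J,\ \zeta>t^*)$. On $\mathcal B_J$, form $\lfloor R/(d+1)\rfloor$ consecutive groups of $d+1$ indices from its definition. If a group begins at $i+1$ and ends at $j$, let $T\le2M$ be the power of two with $T/2<j-i\le T$. By Lemma \ref{volume}, $V^J_{t_i}$ is $T$-exposed at $i$. There are at most $CD$ values of $T$. So for one of them, $V^J_{t_i}$ is $T$-exposed at $cR/D$ or more indices $i\in[\max J,i_0+M)$, any two of which are more than $T/2$ apart.

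Now fix $T$. Start a trial at the first $i\in[\max J,i_0+M)$ at which $V^J_{t_i}$ is $T$-exposed, and let it last $(D^2+1)T$ blocks. Start the next trial at the first such index at or after the end of this one, and so on. The trials start at stopping times and end by time $t^*$. By Lemma \ref{escape}, during each trial the subspace meets $\C$ with conditional probability at least $k^{-d}/2$.

For the value of $T$ found above there are at least $cR/D^3$ trials. Summing over $T$,
\[
\p(\mathcal B_J,\ \zeta>t^*)\le CD\,(1-k^{-d}/2)^{cR/D^3}\le e^{-cD^2}.
\]

Finally, $Z\le K$ and there are at most $(K+1)^d$ sets $J$. The two steps give
\[
\E Z\le d(R+1)+K\big[e^{-cD^2}+(K+1)^d(K^{-d-1}+e^{-cD^2})\big]\le CR.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
We claim that for even $L\ge2D^6$,
\begin{equation}\label{step}
\alpha(L)\le N^{-\beta/2}\quad\Longrightarrow\quad\alpha(KL)\le k^dD^{12}\alpha(L).
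\end{equation}
Split an interval of length in $(L,KL]$ at times $t_0<\dots<t_m$ as above. Let $v\in\C'$ and $v_t=G_{t_0,t}v$. If $v_{t_m}\notin\C$, there is a first $j\ge1$ with $v_{t_j}\notin\C$. Each index has probability at most $\alpha(L)$ of being the first. The indices $j=1$ and $j=m$ thus contribute at most $2\alpha(L)$.

For $1<j<m$ there are two cases. If the trajectory returns to $\C$ by time $t_{m-1}$, restart it at the first return. By Lemma \ref{elem}(ii), the total contribution is at most $K\alpha(L)\cdot K\alpha(L)\le\alpha(L)$. If it does not return, note that $v_{t_j}/|v_{t_j}|$ is reachable and independent of the later factors. By Lemma \ref{count}, the total contribution is at most
\[
\alpha(L)\sum_j\sup_{u_j}\p(\mathcal A_j)\le Ck^dD^{11}\alpha(L).
\]
This proves \eqref{step}.

We have $K^{n_0}\ge N$ and $(k^dD^{12})^{n_0}\le N^{\beta/2}$. Starting from Lemma \ref{elem}(i), we may therefore apply \eqref{step} $n_0$ times, and we obtain $\alpha(N)\le N^{-\beta/2}$.

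For the final step, let $N$ be a power of two, average over the lists and return to the original matrices. Put $\C_N=\{v\neq0:N^{-a/2}|z|\le|y|\}$, so that $\C_N\subset\C_{2N}$. By the bound on $\alpha(N)$ and Lemma \ref{elem}(iii), each $v\in\C_N$ satisfies
\[
g_{2N}\cdots g_{N+1}v\in\C_{2N},\qquad |g_{2N}\cdots g_{N+1}v|\ge e^{-5\veps N}|v|
\]
with probability at least $1-N^{-\beta/3}$. These errors are summable over powers of two. Start from a vector of $E^\perp$ at a large power of two, and let the starting time tend to infinity. Since the earlier factors are invertible, we get a.s.
\[
\log\|g_N\cdots g_1\|\ge-5\veps N-o(N)\quad\text{along powers of two}.
\]

By \eqref{moments} and \eqref{drift}, the independent variables $\log\|g_n\|$ have bounded variances and means at most $\veps+o(1)$. The strong law gives, a.s.,
\[
\log\|g_n\cdots g_{s+1}\|\le\veps(n-s)+o(n)\quad\text{uniformly in }s<n.
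\]
With $s=0$ this is the required upper bound. For $N<n\le2N$ it also gives
\[
\log\|g_n\cdots g_1\|\ge\log\|g_{2N}\cdots g_1\|-\log\|g_{2N}\cdots g_{n+1}\|\ge-11\veps N-o(N).\qedhere
\]
\end{proof}

\section{Stability of linear regime-switching diffusion processes}

We first prepare the limit system. A subspace is called \emph{invariant} if all coefficient matrices of the limit system preserve it. This is equivalent to being a.s. preserved by every $\Psi_t$, from every initial state. To see the less obvious implication, project the equation on the quotient: the drift and martingale parts vanish, and we let $t\downarrow0$.

Given a chain of invariant subspaces, $\Psi_t$ is block triangular. Let $\widetilde\Psi_t$ be its block diagonal part. It is a dominated limit of $\Theta\Psi_t\Theta^{-1}$ for suitable constant diagonal matrices $\Theta$. The limits defining $\lambda_1$ and $\chi(p)$ are unchanged by conjugation and, by subadditivity, are infima of the corresponding expectations. Hence for all $t>0$,
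\begin{equation}\label{tri}
\E_\pi\log\|\widetilde\Psi_t\|\ge\lambda_1t,\qquad \max_i\E_i\|\widetilde\Psi_t\|^p\ge e^{\chi(p)t}.
\end{equation}
In particular $\lambda_1$ is the largest top exponent of a diagonal block. The next lemma is the theorem of \cite{FK,He} in our setting.

\begin{lem}\label{FKlem}
There is an invariant subspace $E\ne\R^d$, either zero or with top exponent less than $\lambda_1$, such that the map $\overline\Psi_t$ induced on $\R^d/E$ satisfies
\[
\lim_{t\to\infty}\ \sup_{i,\,|u|=1}\E_i\big|t^{-1}\log|\overline\Psi_tu|-\lambda_1\big|=0 .
\]
\end{lem}

\begin{proof}
Choose $E$ of maximal dimension among the invariant subspaces with top exponent less than $\lambda_1$, counting $\{0\}$ as one of them. By the remark above, every nonzero invariant subspace of $\R^d/E$ has top exponent $\lambda_1$. Since $t^{-1}\log\|\overline\Psi_t\|\to\lambda_1$ in $L^1$, it suffices to prove
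\[
\liminf_{t\to\infty}\inf_{i,u}t^{-1}\E_i\log|\overline\Psi_tu|\ge\lambda_1.
\]

Suppose this fails. The direction of $\overline\Psi_tu$ and the state of the chain form a Feller process on a compact space. By It\^o's formula, $\log|\overline\Psi_tu|$ is the time integral of a continuous function $f$ of this process, plus a martingale with bracket $O(t)$. The Krylov--Bogolyubov argument and ergodic decomposition give an ergodic invariant law under which $f$ has mean $\lambda'<\lambda_1$. So one of the subspaces
\[
V_i=\big\{u:\limsup_{t\to\infty} t^{-1}\log|\overline\Psi_tu|\le\lambda'\ \ \p_i\text{-a.s.}\big\}
\]
is nonzero. By the Markov property, $\overline\Psi_tV_i\subset V_{\La_t}$ $\p_i$-a.s. Conditioning on $\La_t=j$ and letting $t\downarrow0$ gives $V_i\subset V_j$. Thus all the $V_i$ equal one nonzero invariant subspace with top exponent at most $\lambda'$, a contradiction.
\end{proof}

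Fix $T>0$ and put $s_n=\tau^{-1}(nT)$ and $g_n=\Phi_{s_n}\Phi_{s_{n-1}}^{-1}$. Let $A_i^*=A_i$ in case (I) and $A_i^*=\bar A$ in case (II). Define $h_n=Y_{s_n}$, where
\begin{equation}\label{comp}
\d Y_t=\psi(t)A^*_{\La_t}Y_t\,\d t+\sqrt{\psi(t)}\sum_lB^l_{\La_t}Y_t\,\d W^l_t,\qquad Y_{s_{n-1}}=I .
\end{equation}
In both cases $h_n$ preserves every invariant subspace.

\begin{lem}\label{approx}
Assume \eqref{H}. Conditionally on any value of $\La_{s_{n-1}}$, the bounds \eqref{moments} hold with $a/2$ in place of $a$. The suprema of $\|(\Phi_t\Phi_{s_{n-1}}^{-1})^{\pm1}\|$ over $[s_{n-1},s_n]$ also have bounded moments of all orders. In case (I), $(h_n,\La_{s_n})$ has the law of $(\Psi_T,\La_T)$ started from $\La_{s_{n-1}}$. In case (II), $h_n$ converges in law to $\Psi_T$.
\end{lem}

\begin{proof}
In the clock $\tau$, the fundamental matrices and their inverses solve linear equations with bounded coefficients on an interval of length $T$. This gives the moment bounds. For $q\ge2$, the Burkholder and Gronwall inequalities give
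\[
\|g_n-h_n\|_{L^q}\le Cn^{-a}+C\Big\|\sup_{t\in[s_{n-1},s_n]}\Big\|\int_{s_{n-1}}^t\psi\,(A_{\La}-A^*_{\La})Y\,\d s\Big\|\Big\|_{L^q}.
\]
In case (I) the integral vanishes, and the assertion about the law is clear.

In case (II), choose matrices $F_i$ with $\sum_jq_{ij}F_j=A_i-\bar A$. Then $M_t=F_{\La_t}-\int_0^t(A_{\La_s}-\bar A)\,\d s$ is a martingale, and integration by parts gives
\[
\int\psi\,(A_\La-\bar A)Y\,\d s=\big[\psi F_\La Y\big]-\int F_\La\,\d(\psi Y)-\int\psi\,(\d M)\,Y .
\]
Since $\psi$ is monotone, the first two terms have suprema of size $O(\psi(s_{n-1}))$ in $L^q$. The martingale $M$ has bounded jumps occurring at a bounded rate, and $\int_{s_{n-1}}^{s_n}\psi^r\,\d s\le T\psi(s_{n-1})^{r-1}$ for $r\ge1$. By the Burkholder--Rosenthal inequality, the last term is $O(\psi(s_{n-1})^{1/2})=O(n^{-a/2})$.

The same computation shows that $\int_{s_{n-1}}^t\psi\,(\mathbf 1_{\La=i}-\pi_i)\,\d s\to0$ in probability, uniformly on $[s_{n-1},s_n]$. Consider the mutually orthogonal continuous martingales $\int\sqrt\psi\,\mathbf 1_{\La=i}\,\d W^l$ in the clock $\tau$. Their brackets converge to those of $\sqrt{\pi_i}W^{i,l}$, so they converge jointly in law to these processes \cite[Theorem 7.1.4]{EK}. Equation \eqref{comp} is a fixed linear equation driven by them. Solutions of such an equation converge in law when the drivers are continuous martingales with uniformly bounded brackets that converge in law \cite{KP}.
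\end{proof}

We come to the main result.

\begin{thm}\label{as}
Assume \eqref{H}, in case (I) or (II). For every initial state of the chain and $r=1,\dots,d$,
\[
\lim_{t\to\infty}\frac{\log\sigma_r(\Phi_t)}{\tau(t)}=\lambda_r\quad\text{a.s.}
\]
Moreover, $\tau(t)^{-1}\log|X_t|\to\lambda_1$ a.s. for Lebesgue almost every $X_0\in\R^d$.
\end{thm}

\begin{proof}
Let $A^{[r]}$ denote the derivation induced by a matrix $A$ on $\bigwedge^r\R^d$. By It\^o's formula, $\bigwedge^r\Phi_t$ solves an equation of type \eqref{sde}, in which $A$ and $B^l$ are replaced by
\[
A^{[r]}+\frac12\sum_l\Big[\big((B^l)^{[r]}\big)^2-\big((B^l)^2\big)^{[r]}\Big]\qquad\text{and}\qquad(B^l)^{[r]}.
\]
This equation satisfies \eqref{H}, and in both cases its limit system has fundamental matrix $\bigwedge^r\Psi_t$. Since $\|\bigwedge^r\Phi_t\|=\sigma_1(\Phi_t)\cdots\sigma_r(\Phi_t)$, it is enough to treat $r=1$ in every dimension. Multiplying $\Phi_t$ by $e^{-\lambda_1\tau(t)}$, we may assume that $\lambda_1=0$.

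Take $E$ from Lemma \ref{FKlem}, and $\gamma>0$ such that its top exponent is at most $-4\gamma$. Let $0<\veps\le4^{-d-3}\gamma$, and put
\[
p_0=\inf\{\p_i(\La_t=j):t\ge1,\ i,j\}>0.
\]
For large $T\ge\psi(0)$, each of the variables
\[
(\log\|\Psi_T\|)^+,\qquad(\log|\overline\Psi_Tu|)^-,\qquad(\log\|\Psi_T|_E\|+4\gamma T)^+
\]
has mean at most $p_0\veps T/2$, for all initial states and unit vectors $u$. Fix such a $T$. By Lemma \ref{approx}, uniform integrability and equicontinuity in $u$, the corresponding variables for $h_n$ have conditional mean at most $p_0\veps T$ given $\La_{s_{n-1}}$, for all large $n$.

Now condition on the whole sequence $(\La_{s_n})_{n\ge0}$. The pairs $(g_n,h_n)$ become independent, and the law of the $n$-th pair depends only on $\La_{s_{n-1}}$ and $\La_{s_n}$. Since $s_n-s_{n-1}\ge1$, prescribing $\La_{s_n}$ increases the mean of a nonnegative variable by a factor at most $1/p_0$. So Proposition \ref{key} applies with $\veps T$ and $\gamma T$, and
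\[
\limsup_{n\to\infty}\frac{\big|\log\|\Phi_{s_n}\|\big|}{nT}\le11\veps\quad\text{a.s.}
\]
By Lemma \ref{approx} and the Borel--Cantelli lemma, $\|(\Phi_t\Phi_{s_{n-1}}^{-1})^{\pm1}\|\le n$ on $[s_{n-1},s_n]$ for all large $n$. Hence the bound extends to all $t$. Letting $\veps\downarrow0$ proves the first assertion.

For the second, the set $\{|x|\le1:|\Phi_{s_n}x|\le n^{-2}\|\Phi_{s_n}\|\}$ has Lebesgue measure $O(n^{-2})$. Apply the Borel--Cantelli lemma and Fubini's theorem.
\end{proof}

\begin{thm}\label{disc}
Let $(g_n,h_n)$ be independent pairs of invertible random matrices satisfying \eqref{moments}. Suppose that the $h_n$ are identically distributed, with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$. Then $n^{-1}\log\sigma_r(g_n\cdots g_1)\to\lambda_r$ a.s. for every $r$.
\end{thm}

\begin{proof}
Exterior powers preserve \eqref{moments}, so we may take $r=1$, and then normalize to $\lambda_1=0$. Lemma \ref{FKlem} holds for i.i.d. products with a.s. invariant subspaces: use the same proof with one state and $f(u)=\E\log|\overline h_1u|$. Products of $T$ consecutive factors still satisfy \eqref{moments}. For large $T$ they satisfy \eqref{drift} with $\veps T$ and $\gamma T$, as in the preceding proof. Apply Proposition \ref{key}, interpolate, and let $\veps\downarrow0$.
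\end{proof}

Next we treat moments, in terms of which stability is defined in \cite{LS}. We need a deterministic fact.

\begin{lem}\label{cone}
There is $c_d>0$ with the following property. Let $\|M\|=1$ and $|\tr M|\ge\varrho$, where $0<\varrho\le1$. Then there is $c>0$ such that $\|M_n\cdots M_1\|\ge c\,(\varrho/(2d))^n$ whenever $\|M_j-M\|\le c_d\varrho^{2d}$ for all $j$.
\end{lem}

\begin{proof}
The spectral radius of $M$ is at least $\varrho/d$. Choose $r\in[\varrho/(2d),\varrho/d)$ so that the circle of radius $r$ is at distance at least $\varrho/C_d$ from the spectrum. Put $S=M/r$, and let $P\ne0$ be the spectral projection of $S$ for the exterior of the unit disc. The quadratic form
\[
f(x)=\sum_{j\ge1}|S^{-j}Px|^2-\sum_{j\ge0}|S^j(I-P)x|^2
\]
satisfies $f(Sx)\ge f(x)+|x|^2/2$. By Parseval's identity and Cramer's rule, its norm is at most $\sup_{|z|=1}\|(z-S)^{-1}\|^2\le C_d'\varrho^{2-2d}$. So for small $c_d$ we have $f(M_jx/r)\ge f(x)$. Iterate from a nonzero $x$ in the range of $P$, for which $f(x)>0$.
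\end{proof}

\begin{thm}\label{mom}
Assume \eqref{H}, in case (I) or (II). For every initial state and every $p>0$,
\[
\lim_{t\to\infty}\frac{\log\E\|\Phi_t\|^p}{\tau(t)}=\chi(p).
\]
\end{thm}

\begin{proof}
By Lemma \ref{approx}, $\max_i\E[\|g_n\|^p\mid\La_{s_{n-1}}=i]$ tends to $\max_i\E_i\|\Psi_T\|^p$. The Markov property, followed by $T\to\infty$, gives the upper bound.

For the lower bound we first work with the limit system. In case (II) it has one state, and the conditions on states below are void. Form $\widetilde\Psi$ from a maximal chain of invariant subspaces. Let $\mathcal R_{ij}$ be the linear span of the supports of the laws of $\widetilde\Psi_s$ given $\La_0=i$ and $\La_s=j$, over $0<s\le\delta$. This span is the same for all small $\delta$. It contains $I$, and $\mathcal R_{jk}\mathcal R_{ij}\subset\mathcal R_{ik}$. So all the $\mathcal R_{ij}$ equal one algebra $\mathcal R$, which a.s. contains every $\widetilde\Psi_t$ and acts irreducibly on each diagonal block.

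The $g\in\mathcal R$ with $\tr(hg)=0$ for all $h\in\mathcal R$ form an ideal of nilpotent matrices. Such an ideal annihilates every irreducible block, so it is zero. By compactness,
\[
\int_0^1\E_j\big[|\tr(\widetilde\Psi_sg)|^p;\La_s=i\big]\,\d s\ge c\|g\|^p\qquad\text{for all }g\in\mathcal R\text{ and all }i,j.
\]
Since $\tr\widetilde\Psi=\tr\Psi$, the Markov property and \eqref{tri} give arbitrarily large $T$, each with a state $i$, such that
\begin{equation}\label{trace}
\E_i\big[|\tr\Psi_T|^p;\La_T=i\big]\ge ce^{\chi(p)T}.
\end{equation}

Fix $\veps>0$ and put $\varrho=e^{-\veps T}$. For large $T$, the event $|\tr\Psi_T|<\varrho\|\Psi_T\|$ contributes at most half of the right side of \eqref{trace}. Cover the set $\{\|M\|=1,|\tr M|\ge\varrho\}$ by at most $e^{C\veps T}$ open balls of radius $c_d\varrho^{2d}$ centred in it. Here and below $C$ depends only on $d$ and $p$. For one of these balls, say $\mathcal O$,
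\[
\E_i\big[\|\Psi_T\|^p;\ \Psi_T/\|\Psi_T\|\in\mathcal O,\ \La_T=i\big]>e^{(\chi(p)-C\veps)T}.
\]
By Lemma \ref{approx} and lower semicontinuity, the same inequality holds for $g_n$ when $n$ is large. In case (I) the chain starts and ends at $i$; in case (II) its initial state is arbitrary and its final state is unrestricted.

Restrict to the event that all factors after a fixed index behave in this way. The earlier factors are invertible, so Lemma \ref{cone} and the Markov property give
\[
\E\|\Phi_{s_n}\|^p\ge c\,e^{(\chi(p)-C\veps)nT}
\]
with a larger $C$. For $t\in[s_{n-1},s_n]$, the left side is at most a constant times $\E\|\Phi_t\|^p$. Let $\veps\downarrow0$.
\end{proof}

Say that \eqref{sde} is almost surely stable with decay $e^{\tau(t)}$ if $\limsup\tau(t)^{-1}\log\|\Phi_t\|<0$ a.s. Define $p$-th moment stability with this decay in the same way, using $\E\|\Phi_t\|^p$.

\begin{cor}\label{crit}
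Assume \eqref{H}, in case (I) or (II).
\begin{itemize}
\item[(i)] Almost sure stability with decay $e^{\tau(t)}$ holds if and only if $\lambda_1<0$. The $p$-th moment stability with this decay holds if and only if $\chi(p)<0$. If $\lambda_1>0$, then $|X_t|\to\infty$ a.s. for almost every $X_0$.
\item[(ii)] Suppose that $A_i=B_i^l=0$ for all $i\ne i_0$. Then $\lambda_r=\pi_{i_0}\lambda_r^{(i_0)}$, where $\lambda_r^{(i_0)}$ are the exponents of the equation without switching with coefficients $A_{i_0},B_{i_0}^l$.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) follows from Theorems \ref{as} and \ref{mom}. In (ii), the limit system is in law the equation of state $i_0$ run with an independent clock. This clock is the occupation time of $i_0$ in case (I), and $\pi_{i_0}t$ in case (II).
\end{proof}

This answers the questions of Example \ref{ex1}. Put $b=\min_ib_i$ and $\psi(t)=(1+t)^{-b}$. Then \eqref{H} holds with $A_i=C_i\mathbf 1_{b_i=b}$ and $B^l_i=C^l_i\mathbf 1_{b_i=b}$. The coefficients of the slower states, stable or not, have no influence on the limits \eqref{main}. If a single state is fastest, the system is almost surely stable with decay $e^{\tau(t)}$ exactly when that state is, for every irreducible $Q$-matrix. For the second example of \cite{LS}, where $\psi(t)=1/(1+t)$, $A_i=-i$ and $B_i=\sqrt i$ for $i=1,2$, we get
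\[
\lambda_1=-\tfrac32(\pi_1+2\pi_2),\qquad\chi(p)=\tfrac12p(p-3)(\pi_1+2\pi_2).
\]

In Example \ref{ex2}, Theorem \ref{as} gives the exponents $\pm1/3$ for every measurable $\delta$ with $|\delta(t)|\le C(1+t)^{-a}$. We finish by showing that a logarithmic rate is not enough.

\begin{prop}\label{counter}
Let $\nu>0$ and take $q_{21}=1/\nu$ in Example \ref{ex2}. There is a bounded function $\delta(t)=O((\log t)^{-\nu})$ such that, almost surely,
\[
\liminf_{t\to\infty}\frac{\log\|\Phi_t\|}t\le\frac1{12},\qquad \limsup_{t\to\infty}\frac{\log\|\Phi_t\|}t\ge\frac16 .
\]
\end{prop}

\begin{proof}
Put $t_n=4^n$ and
\[
\ell_n=\int_0^{\pi/2}\frac{\d\phi}{\sin2\phi+n^{-\nu}}=\nu\log n+O(1).
\]
Let $\delta=n^{-\nu}$ on $I_n=[t_n,t_n+\ell_n]$ for large $n$, and $\delta=0$ elsewhere. In state 2 the polar angle satisfies $\phi'=\sin2\phi+\delta$. So if the chain stays in state 2 throughout $I_n$, the propagator over $I_n$ maps the first axis to the second, and its $(1,1)$ entry is zero. Given the past up to the end of $I_{n-1}$, this event has probability at least $ce^{-\ell_n/\nu}\ge c'/n$. By the conditional Borel--Cantelli lemma it occurs infinitely often.

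By the ergodic theorem, the propagator over an unperturbed interval $[s,t]$ is $\diag(e^x,e^{-x})$ with $x=(t-s)/3+o(t)$. The propagator over $I_n$ has norm $e^{O(\ell_n)}$. Since the $t_n$ grow geometrically, it follows that $\log\|\Phi_t\|\le t/3+o(t)$.

For the interval between $I_{n-1}$ and $I_n$ we have $x=t_n/4+o(t_n)$. For $[t_n+\ell_n,2t_n]$ we have $x=t_n/3+o(t_n)$. When the $(1,1)$ entry above vanishes, these two growths cancel in part, and the propagator from the end of $I_{n-1}$ to $2t_n$ has norm at most $e^{t_n/12+o(t_n)}$. The same bound holds for $\|\Phi_{t_{n-1}+\ell_{n-1}}\|$. Thus $\log\|\Phi_{2t_n}\|\le t_n/6+o(t_n)$ infinitely often.

On the other hand $\det\Phi_t=1$, so $\|\Phi_t^{-1}\|=\|\Phi_t\|$. Therefore
\[
\log\|\Phi_{4t_n}\|\ge t_n-\log\|\Phi_{t_n+\ell_n}\|-o(t_n)\ge\tfrac23t_n-o(t_n).\qedhere
\]
\end{proof}

\begin{rem}
We have not determined what happens for rates of convergence between the powers of $1/\log t$ and the powers of $1/t$. Also, when $\lambda_1=0$, Theorem \ref{as} gives $\log\|\Phi_t\|=o(\tau(t))$, and does not decide whether the system decays on a slower scale.
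\end{rem}

\end{document}
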